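\documentclass{article}
\usepackage{times,url}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tO}{\tilde O}

\title{On the Memory Needed by One Linear Scan to Approximate All $l_p$ Distances for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to approximate the pairwise $l_p$ distances of an $n\times D$ data matrix after one linear scan is to sketch each row separately. For $p>2$ this costs about $D^{1-2/p}$ bits per row, and no method of that kind can do better.

This paper shows that the true cost is governed by the order of the scan. Say that a scan has width $B$ if it never starts a column before finishing all columns at least $B$ places earlier. For every real $p>2$ and all $n$, $D$, $B$, $\epsilon$, the memory needed for relative error $\epsilon$ is, up to logarithmic factors,
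\[
n\left(\min\{B,\ B^{1-2/p}\epsilon^{-2}\}+\min\{n,\ D,\ \epsilon^{-p}\}\right).
\]
In particular, at constant accuracy a scan by columns needs only polylogarithmically many bits per row.

The algorithm partitions the rows as the columns arrive, and stores only large deviations from the medians of the parts. It runs in nearly linear time and never rewrites a stored deviation. After a scan by columns, it also gives all distances over every prefix of the columns.
\end{abstract}

\section{Introduction}

This paper determines how much memory one linear scan of a data matrix $\mathbf{A}\in\mathbb{R}^{n\times D}$ needs in order to approximate the distances
\[
d_{(p)}(u,v)=\sum_{i=1}^D|A_{ui}-A_{vi}|^p
\]
between its rows, for a fixed $p>2$.

For $p\le 2$, {\em stable random projections} \cite{Indyk06} solve this problem with a few numbers per row. Li \cite{Li08} treated even $p>2$ under the assumption that a linear scan is affordable while storing $\mathbf{A}$, or all its distances, is not. His method keeps the marginal norms of each row and random projections of its coordinate powers. Li, Mahoney and She \cite{LMS10} argued that about $D^{1-2/p}$ projections suffice when the distance is comparable to the norms, and that this is optimal in view of the lower bounds of \cite{SS02,BJKS04}. Sketches for frequency moments \cite{IW05,Ganguly15} give relative error $\epsilon$ with about $D^{1-2/p}\epsilon^{-2}$ numbers per row, and this too is optimal for a stream of arbitrary updates \cite{LW13}.

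The lower bounds for distances give the two vectors to different parties. They therefore apply to methods that sketch each row separately, and to scans by rows. They do not apply when $\mathbf{A}$ is stored by columns, or when its rows are $n$ time series observed together. In that setting, the only other options we know of are to store the matrix or to keep a running sum for each pair. For $n=D$ and $p=4$, the best of these methods uses about $n^{3/2}$ bits. We show that about $n$ bits suffice.

More is known when the whole data set is available at once. Indyk and Wagner \cite{IW22} found the optimal size of a summary of all distances for $1\le p\le2$; for $p>2$ their bound is linear in $D$. Data-dependent summaries for $p>2$ appear in \cite{KP25}, with a large approximation factor, and in \cite{Bao24}, with a guarantee on average. A recent preprint \cite{OpenAI26} shows that $n^{o(1)}$ dimensions suffice for any fixed distortion. These results do not bound the memory of a scan.

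\subsection{The Methodology}

Let $n\ge4$ and $0<\epsilon\le1/2$, and let the entries of $\mathbf{A}$ be integers in $[-U,U]$. A {\em scan} presents each triple $(u,i,A_{ui})$ once. It has {\em width} $B$, where $1\le B\le D$, if all of column $i$ precedes all of column $i'$ whenever $i'\ge i+B$. Thus $B=1$ is a scan by columns, and $B=D$ allows any order. Intermediate values describe blocked storage, or time series that arrive with bounded delay.

The algorithm knows $n,D,U,B,\epsilon$. The matrix and the order are unknown and do not depend on its random bits. After the scan it is given a pair $(u,v)$, and with probability at least $2/3$ it must return $d_{(p)}(u,v)$ within a factor $1\pm\epsilon$. Let $\mathcal{S}$ be the least number of bits of memory, including scratch space, with which this is possible. Random bits are not charged, just as the projection matrix is not charged in \cite{Li08}; Section \ref{sec_est} gives the cost of storing them.

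Put $N=nDU/\epsilon$ and $L=\log_2N$. Constants may depend on $p$, and $\tO$ hides a factor $O(L^{C})$. An event holds {\em with high probability} if it has probability at least $1-N^{-c}$, where $c$ can be made any prescribed constant by enlarging the constants written $C$.

\begin{theorem}\label{thm_main}
Fix a real $p>2$, assume $U\ge9D$, and let
\[
k=\min\{B,\ B^{1-2/p}\epsilon^{-2}\}+\min\{n,\ D,\ \epsilon^{-p}\}.
\]
Then $\mathcal{S}=\Omega(nk)$ and $\mathcal{S}=\tO(nk)$.
\end{theorem}

The main work is the upper bound. After a random scaling of the columns, a distance can be estimated from the largest coordinate of the difference of two rows, and few other coordinates are comparable to it. The rows themselves may be far larger than their difference, so we must subtract a common center before discarding small coordinates. The difficulty is that we do not yet know which rows will end up close.

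We therefore keep a partition of the rows and refine it at every column, by cutting each part at a random distance from its median. The cut is much more likely to move two close rows together, into a part of at most half the size, than to separate them. Such a move can happen only $\log_2n$ times, however many columns there are.

Several ingredients are borrowed. The scaling is that of Andoni \cite{Andoni17}. Cutting one coordinate at a time, and charging the damage to the decrease in size, goes back to Indyk's data structure for $l_\infty$ \cite{Indyk01}. Random cuts around medians are used for clustering in \cite{MS22}, centering at medians is combined with exponential scaling in \cite{Bao24}, and random partitions give distance labels in \cite{KP25}. The final averaging is multilevel Monte Carlo \cite{Giles08}, in the form used by Woodruff, Xie and Zhou \cite{WXZ26}. The new step is to choose the centers during the scan and to bound what must then be stored (Lemmas \ref{lem_cut} and \ref{lem_rec}).

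\subsection{Paper Organization}

Section \ref{sec_max} approximates the largest scaled coordinate for all pairs in one scan. Section \ref{sec_est} turns this into an estimator of $d_{(p)}$. Section \ref{sec_low} gives the lower bounds and completes the proof of Theorem \ref{thm_main}. The lemmas are proved in the appendices.

\section{One Scan for the Largest Scaled Coordinate}\label{sec_max}

Divide the columns into consecutive {\em strips} $I_1,I_2,\dots$ of $B$ columns each, the last possibly shorter, and let $P_t=I_1\cup\dots\cup I_t$. No entry beyond $I_{t+1}$ can arrive before $I_t$ is complete. We process the strips in order as they are completed, so at most two are open at any time. For a vector $x$, we write $x_I$ for its restriction to a set $I$ of columns.

\subsection{Exponential Scaling}

Let $E_1,\dots,E_D$ be independent standard exponential variables. For the pair $(u,v)$ under discussion, write
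\[
z_i=A_{ui}-A_{vi},\qquad Z_i=z_iE_i^{-1/p}.
\]

\begin{lemma}\label{lem_scale}
Fix a pair and a set $I$ of columns. Let $\rho=\|z_I\|_p$ and $M=\|Z_I\|_\infty$. Then
\[
\E(M)=\Gamma(1-1/p)\,\rho,\qquad \E(M^2)=\Gamma(1-2/p)\,\rho^2 .
\]
With high probability,
\begin{align}
\#\{i\in I:|Z_i|>\theta\}&\le CL^2(M/\theta)^p\quad\text{for all }\theta>0,\label{eqn_count}\\
\|Z_I\|_2^2&\le CL^2|I|^{1-2/p}M^2.\label{eqn_l2}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app_scale}.\end{proof}

By a union bound, we may use (\ref{eqn_count}) and (\ref{eqn_l2}) for all pairs and all the sets $I_t$ and $P_t$ at once.

\subsection{Random Projections Within a Strip}

Let $0<\eta\le1/8$, and let $\lambda_i$ be $E_i^{-1/p}$ rounded in binary to relative precision $\eta/2$. Let $s$ be the least power of two that is at least $CL/\eta$, and let $m=\lceil CL^2B^{1-2/p}/\eta\rceil$. For each column $i$ and each $a\in\{1,\dots,s\}$, draw a bucket $h_a(i)\in\{1,\dots,m\}$ and a sign $\sigma_a(i)$, all uniform and independent.

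While a strip $I$ is open, row $u$ keeps the $sm$ counters
\[
S_u[a,b]=\sum_{i\in I:\ h_a(i)=b}\sigma_a(i)\lambda_iA_{ui},
\]
which can be updated in any order. This is the sparse projection of \cite{CCF02,KN14}. Once the strip is complete, the counters define {\em surrogate entries}
\[
Y_{ui}=\frac1s\sum_{a=1}^s\sigma_a(i)S_u[a,h_a(i)],\qquad i\in I,
\]
which we generate one column at a time when needed. Write $W_i=Y_{ui}-Y_{vi}$. We use an average instead of the usual median so that $W$ is a linear function of $z$. For $B=1$ we simply have $Y_{ui}=\lambda_iA_{ui}$.

\begin{lemma}\label{lem_proj}
With high probability, for every pair and every strip $I$,
\begin{align}\label{eqn_sur}
\|W_I-Z_I\|_\infty\le\eta\|Z_I\|_\infty .
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app_proj}.\end{proof}

\subsection{Cutting Around Medians}\label{sec_cut}

Fix a scale $r>0$, and put
\[
\gamma=\frac1{\lceil4\log_2n\rceil},\qquad
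T=\left\lceil\log_{1+\gamma}\big(4(D+\log_2n)\big)\right\rceil=O(L^2).
\]
We keep a partition of the rows into {\em clusters}, starting with a single cluster. A {\em median} of a list is an entry $\mu$ such that at most half of the list is above $\mu$ and at most half is below. To process column $i$, we apply the following procedure to every current cluster $G$.

\begin{enumerate}
\item Let $\mu$ be a median of $(Y_{ui})_{u\in G}$. Draw a fresh $J\in\{0,\dots,T\}$ with
\[
\Pr(J\le j)=(1+\gamma)^{j-T},\qquad j=0,\dots,T.
\]
\item Let $G^+=\{u\in G:Y_{ui}>\mu+Jr\}$ and $G^-=\{u\in G:Y_{ui}<\mu-Jr\}$. We say that these rows {\em move}. The other rows {\em stay}. They form a cluster that is finished with column $i$.
\item Apply the procedure to each nonempty $G^\pm$, again with column $i$.
\end{enumerate}

A row that moves to $G^\pm$ appends $(i,\pm)$ to its {\em history}.

\begin{lemma}\label{lem_cut}
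Fix any matrix $(Y_{ui})$, any pair $(u,v)$, and any $i_0\le D$.
\begin{enumerate}
\item[(a)] Every history has length at most $\log_2n$. The rows $u,v$ share a cluster after column $i_0$ if and only if their histories up to column $i_0$ agree.
\item[(b)] If they share a cluster after column $i_0$, then $|W_i|\le2Tr$ for all $i\le i_0$.
\item[(c)] If $|W_i|\le r$ for all $i\le i_0$, then they share a cluster after column $i_0$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app_cut}.\end{proof}

\subsection{Recording the Large Deviations}\label{sec_rec}

Fix an accuracy $\delta$ with $\epsilon/(40p)\le\delta\le1$, and set $\eta=\delta/(8T)$. When a strip is complete, we go through its surrogate columns twice. The first time, we make the cuts of Section \ref{sec_cut}. The second time, for each column $i$ of the strip and each resulting cluster $G$, we compute a median $\mu$ of $(Y_{ui})_{u\in G}$. A row $u\in G$ stores the {\em record}
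\[
(i,\ Y_{ui}-\mu)\qquad\text{if }\ |Y_{ui}-\mu|>\delta r .
\]
The medians are not kept, and the counters of the strip are then erased. Let $f_u\in\mathbb{R}^D$ be the vector that holds the recorded values of row $u$ and is zero elsewhere.

\begin{lemma}\label{lem_rec}
\begin{enumerate}
\item[(a)] If $u,v$ share a cluster after strip $t$, then $|f_{ui}-f_{vi}-W_i|\le2\delta r$ for all $i\in P_t$.
\item[(b)] Suppose that, for every pair, (\ref{eqn_count}) holds on every $P_t$ and (\ref{eqn_sur}) holds on every strip. Then, for every $r$ and every outcome of the cuts, each row stores at most $CL^3(T/\delta)^p$ records during the whole scan.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app_rec}.\end{proof}

The right scale depends on the pair. A {\em trial} of accuracy $\delta$ therefore uses every scale $r=2^j$ with $j$ an integer and $|j|\le CL$. For each scale it runs $\lceil CL\rceil$ copies of the cutting and recording, with independent cuts and the same surrogate matrix. The {\em summary} of a row consists of its histories and records in all copies.

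Given $u$, $v$ and $t$, we find a copy of smallest scale in which $u,v$ share a cluster after strip $t$, and return
\[
\hat M=\|(f_u-f_v)_{P_t}\|_\infty .
\]
We return $0$ if there is no such copy. A trial that would exceed the bounds of the next lemma is halted and also returns $0$.

\begin{lemma}\label{lem_trial}
A trial uses $\tO\big(n(B^{1-2/p}\delta^{-2}+\delta^{-p})\big)$ bits of memory and $\tO(nD\delta^{-2})$ time. Each summary has $\tO(\delta^{-p})$ bits, and a query takes $\tO(\delta^{-p})$ time. With high probability, for all $u,v,t$,
\[
|\hat M-M|\le5\delta M,\qquad\text{where }M=\|Z_{P_t}\|_\infty .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app_trial}.\end{proof}

\section{Estimating the $l_p$ Distances}\label{sec_est}

Averaging $\epsilon^{-2}$ trials of accuracy $\epsilon$ would use a factor $\epsilon^{-2}$ too much memory. As in \cite{WXZ26}, we instead average many coarse trials and correct their bias with a few fine ones. Put
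\[
\epsilon'=\frac{\epsilon}{4p},\qquad
\ell_*=\left\lceil\log_2\frac1{\epsilon'}\right\rceil,\qquad
k_\ell=\left\lceil\frac{90\,\Gamma(1-2/p)(\ell_*+1)}{4^{\ell}\epsilon'^2}\right\rceil .
\]
Let $\hat M_\ell$ denote the answer of a trial of accuracy $2^{-\ell}/5$, and let $\hat M_{-1}=0$. For each $\ell=0,\dots,\ell_*$, we take $k_\ell$ independent copies of $\hat M_\ell-\hat M_{\ell-1}$, where the two trials in one copy use the same $E_1,\dots,E_D$. Let $\bar\Delta_\ell$ be the average of these copies. The estimator is
\[
\hat\rho=\frac1{\Gamma(1-1/p)}\sum_{\ell=0}^{\ell_*}\bar\Delta_\ell,\qquad
\hat d_{(p)}=|\hat\rho|^p .
\]

\begin{lemma}\label{lem_est}
For fixed $u,v,t$, with probability at least $4/5$, the estimate $\hat d_{(p)}$ is within a factor $1\pm\epsilon$ of $\sum_{i\in P_t}|A_{ui}-A_{vi}|^p$.
\end{lemma}
\begin{proof}See Appendix \ref{app_est}.\end{proof}

\begin{theorem}\label{thm_alg}
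One scan of width $B$, using
\[
\tO\big(n(B^{1-2/p}\epsilon^{-2}+\epsilon^{-p})\big)\ \text{bits of memory and}\ \ \tO(nD\epsilon^{-2})\ \text{time},
\]
produces a summary of $\tO(\epsilon^{-p})$ bits for each row. With probability at least $1-1/N$, simultaneously for all $u,v,t$, the summaries of $u$ and $v$ give $\sum_{i\in P_t}|A_{ui}-A_{vi}|^p$ within a factor $1\pm\epsilon$, in time $\tO(\epsilon^{-p})$.
\end{theorem}
\begin{proof}
Take the median of $\lceil CL\rceil$ independent copies of $\hat d_{(p)}$. Correctness follows from Lemma \ref{lem_est}, the Chernoff bound, and a union bound over at most $n^2D$ queries. Since $k_\ell=\tO(4^{-\ell}\epsilon^{-2})$ and $p>2$,
\[
\sum_{\ell\le\ell_*}k_\ell4^\ell=\tO(\epsilon^{-2}),\qquad
\sum_{\ell\le\ell_*}k_\ell2^{p\ell}=\tO(\epsilon^{-p}).
\]
Summing the costs in Lemma \ref{lem_trial} gives the stated bounds.
\end{proof}

The only random values that are used more than once are those attached to the open strips. Storing them takes $\tO(B\epsilon^{-2})$ bits. Thus Theorem \ref{thm_alg} also holds with randomness charged whenever $n\ge B^{2/p}$, and in particular for every scan by columns.

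\section{Lower Bounds}\label{sec_low}

The two terms of Theorem \ref{thm_main} have different causes. The first is the memory needed in the middle of a strip. Its proof adapts the Hellinger distance argument of \cite{BJKS04}, with one large coordinate to obtain the dependence on $\epsilon$, as in \cite{LW13}.

\begin{lemma}\label{lem_low1}
If $U\ge9D$, then
\[
\mathcal{S}\ge\frac{\lfloor n/2\rfloor}{7200}\min\{B,\ B^{1-2/p}\epsilon^{-2}\}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app_low1}.\end{proof}

With $B=D$, the proof examines the memory only at a moment between two rows. It therefore covers every method that sketches each row separately, whatever the actual order of the scan. No choice of powers, projections, margins or estimator in \cite{Li08} can reach the memory of Theorem \ref{thm_alg} for a scan by columns.

The second term is the information that the answers themselves contain.

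\begin{lemma}\label{lem_low2}
If $U\ge9D$, then $\mathcal{S}=\Omega\big(n\min\{n,D,\epsilon^{-p}\}\big)$.
\end{lemma}
\begin{proof}See Appendix \ref{app_low2}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Lemmas \ref{lem_low1} and \ref{lem_low2} give the lower bound. For the upper bound, note that $B^{1-2/p}\epsilon^{-2}$ lies between $B$ and $\epsilon^{-p}$. If $\epsilon^{-p}\le B$, Theorem \ref{thm_alg} gives $\tO(nk)$ directly.

Otherwise $k=B+\min\{n,D,\epsilon^{-p}\}$, and we use the best of three methods. Theorem \ref{thm_alg} uses $\tO(n\epsilon^{-p})$ bits. Storing the matrix uses $\tO(nD)$ bits. Storing the open strips and one running sum per pair uses $\tO(nB+n^2)$ bits; here each term is $0$ or at least $1$, so it may be rounded to a multiple of $\epsilon$.
\end{proof}

\section{Conclusions}

For $p>2$, the familiar cost of $D^{1-2/p}$ per row comes from reading or sketching the rows separately. In a scan of width $B$ it becomes $B^{1-2/p}$, and in a scan by columns it disappears. At constant accuracy, such a scan yields all pairwise $l_p$ distances in $\tO(n)$ bits of memory and $\tO(nD+n^2)$ time, as for $p\le2$. It does not matter whether $p$ is even.

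The upper and lower bounds differ by a factor $L^{2p+O(1)}$, which we have not tried to optimize. The algorithm relies on distances only growing during the scan. We do not know whether the same memory and time suffice when columns can also be deleted.

\appendix

\section{Proof of Lemma \ref{lem_scale}}\label{app_scale}

Assume $\rho>0$, since otherwise there is nothing to prove. We have
\[
\Pr(M\le\theta)=\prod_{i\in I}\exp(-|z_i|^p/\theta^p)=\exp(-\rho^p/\theta^p).
\]
So $M$ has the law of $\rho E_1^{-1/p}$. This gives both moments, and shows that $\rho^p\le CLM^p$ with high probability.

Let $\nu(\theta)=\#\{i\in I:|Z_i|>\theta\}$. This is a sum of independent indicators with mean at most $(\rho/\theta)^p$. By the Chernoff bound, with high probability
\[
\nu(\rho2^{-j/p})\le CL2^j\qquad\text{for all integers }0\le j\le\log_2D.
\]
For larger $j$ this is trivial. By monotonicity,
\[
\nu(\theta)\le CL\max\{1,\ 2(\rho/\theta)^p\}\qquad\text{for all }\theta>0 .
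\]
If $\theta\ge M$, then $\nu(\theta)=0$. If $\theta<M$, the maximum is at most $CL(M/\theta)^p$. This proves (\ref{eqn_count}).

By (\ref{eqn_count}), the $j$-th largest of the $|Z_i|$, $i\in I$, is at most $M(CL^2/j)^{1/p}$. Squaring and summing gives (\ref{eqn_l2}), because $\sum_{j\le|I|}j^{-2/p}\le\frac p{p-2}|I|^{1-2/p}$.

\section{Proof of Lemma \ref{lem_proj}}\label{app_proj}

Condition on exponentials for which (\ref{eqn_l2}) holds for all pairs and strips. Fix a pair, a strip $I$ and $i\in I$, and let $M=\|Z_I\|_\infty$. If $M=0$, then $W_I=0$. Otherwise put $Z'_j=\lambda_jz_j$, so that $|Z'_j-Z_j|\le\eta|Z_j|/2$. Then
\[
W_i-Z'_i=\frac1s\sum_{a=1}^s\ \sum_{j\in I\setminus\{i\}}\sigma_a(i)\sigma_a(j)\,1\{h_a(j)=h_a(i)\}\,Z'_j .
\]
Condition also on the buckets and signs of column $i$. The terms are now independent with mean zero. Each is at most $2M/s$ in absolute value, and their total variance is at most $4\|Z_I\|_2^2/(sm)$. By (\ref{eqn_l2}) and the choice of $s$ and $m$, these two quantities are at most
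\[
\frac{\eta M}{C'L}\qquad\text{and}\qquad\frac{\eta^2M^2}{C'L},
\]
where $C'$ is as large as we wish. Bernstein's inequality gives $|W_i-Z'_i|\le\eta M/2$ with high probability, and hence $|W_i-Z_i|\le\eta M$. A union bound over pairs and columns completes the proof.

\section{Proof of Lemma \ref{lem_cut}}\label{app_cut}

(a) We have $|G^\pm|\le|G|/2$, and clusters never grow. So a row moves at most $\log_2n$ times. All rows in a cluster have the same history. The cluster with a given history is cut at most once on column $i$, so each extension of that history by $(i,\pm)$ is created at most once. By induction, different clusters have different histories.

(b) If the rows share a cluster after column $i_0$, they finished each column $i\le i_0$ by staying in the same call. Both values were then within $Jr\le Tr$ of the same $\mu$.

(c) Consider a call, on a column $i\le i_0$, whose cluster contains both rows. Either both stay, or both move to the same side, or they are separated. We claim that, conditionally on the past,
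\begin{align}\label{eqn_charge}
\Pr(\text{separated})\le\gamma\Pr(\text{both move to the same side})+(1+\gamma)^{-T}.
\end{align}
The last term is $\Pr(J=0)$. So suppose that some value $J=j\ge1$ separates the rows. Let $\alpha,\beta$ be their deviations from $\mu$. After exchanging the rows and changing signs if necessary, $\alpha\le jr<\beta$. Since $\beta-\alpha\le r$,
\[
0\le(j-1)r<\alpha\le jr<\beta .
\]
Thus both deviations are positive and $j=\lceil\alpha/r\rceil$, so $j$ is the only positive value that separates them. Moreover, every $J\le j-1$ moves both rows to the same side. Since $\Pr(J=j)=\gamma\Pr(J\le j-1)$, the claim follows.

Among the calls that contain both rows, at most $\log_2n$ move both to the same side, and at most one per column has another outcome. Summing (\ref{eqn_charge}) over these calls and taking expectations, the probability of a separation is at most
\[
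\gamma\log_2n+(D+\log_2n)(1+\gamma)^{-T}\le\frac14+\frac14 .
\]

\section{Proof of Lemma \ref{lem_rec}}\label{app_rec}

(a) The rows shared a cluster after each of the first $t$ strips. Hence they used the same median $\mu$ for each $i\in P_t$. Now $f_{ui}$ is within $\delta r$ of $Y_{ui}-\mu$, and $f_{vi}$ is within $\delta r$ of $Y_{vi}-\mu$.

(b) Say that $u$ and $v$ {\em differ} at column $i$ if $|Y_{ui}-Y_{vi}|>\delta r$. We first show that if $u,v$ share a cluster after strip $t$, then they differ at no more than
\[
K=CL^2(8T/\delta)^p
\]
columns of $P_t$. On each strip $I\subseteq P_t$, Lemma \ref{lem_cut}(b) and (\ref{eqn_sur}) give
\[
\|Z_I\|_\infty\le\frac{2Tr}{1-\eta}\le4Tr,\qquad
\|W_I-Z_I\|_\infty\le4Tr\eta=\frac{\delta r}2 .
\]
So $\|Z_{P_t}\|_\infty\le4Tr$, and $|Z_i|>\delta r/2$ at every column of $P_t$ where the rows differ. The bound now follows from (\ref{eqn_count}).

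Next fix $u$, and let $G_1\supseteq G_2\supseteq\cdots$ be its clusters after the successive strips. For $v\in G_1$, let $t(v)$ be the last $t$ with $v\in G_t$.

Suppose $u$ stores a record at $i\in I_t$, say with $Y_{ui}>\mu+\delta r$. At least half of the rows $v\in G_t$ have $Y_{vi}\le\mu$, and all of these differ from $u$ at $i$. The other sign is symmetric. Therefore the number of records of $u$ is at most
\[
\sum_t\sum_{i\in I_t}\frac2{|G_t|}\sum_{v\in G_t}1\{u,v\text{ differ at }i\}
\ \le\ \sum_{v\in G_1}\frac{2K}{|G_{t(v)}|}.
\]
List the rows of $G_1$ in decreasing order of $t(v)$. If $v$ is the $j$-th row, then $G_{t(v)}$ contains the first $j$ rows. So the last sum is at most $2K\sum_{j\le n}1/j\le2K(1+\ln n)$.

\section{Proof of Lemma \ref{lem_trial}}\label{app_trial}

With high probability, the hypotheses of Lemma \ref{lem_rec}(b) hold and $N^{-C}\le E_i\le N^C$ for all $i$. Condition on exponentials, buckets and signs for which this is so. This fixes the surrogate matrix, and the cuts remain independent of it.

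{\em Accuracy.} Fix $u,v,t$. If $z_{P_t}=0$, the two surrogate rows agree on $P_t$. They then have the same histories and records on $P_t$, so $\hat M=0=M$.

Otherwise $N^{-C}\le M\le N^C$, because the entries are integers in $[-U,U]$. Let $w=\|W_{P_t}\|_\infty$. By (\ref{eqn_sur}), $|w-M|\le\eta M$. The power of two in $[w,2w)$ is therefore one of our scales. By Lemma \ref{lem_cut}(c), some copy at this scale keeps $u,v$ together through strip $t$, except with probability $2^{-CL}$. The chosen copy then has $r<2w$, and Lemma \ref{lem_rec}(a) gives
\[
|\hat M-M|\le2\delta r+\eta M\le4\delta(1+\eta)M+\eta M\le5\delta M .
\]
A union bound covers all $u,v,t$.

{\em Memory.} Since $\log(1/\eta)=O(L)$, the multipliers $\lambda_i$ are fixed-point numbers of $O(L)$ bits. So are all counters, surrogate entries, medians and records, and these are computed exactly. Each row has at most $2sm=\tO(B^{1-2/p}\delta^{-2})$ counters. In each of the $O(L^2)$ copies it has a history of length at most $\log_2n$ and, by Lemma \ref{lem_rec}(b), $\tO(\delta^{-p})$ records. Processing one surrogate column needs $\tO(n)$ bits of scratch space.

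{\em Time.} Reading one entry, or generating one surrogate entry, touches $s=\tO(1/\delta)$ counters. Erasing the counters costs $\tO(nsm)$ for each of the $\lceil D/B\rceil$ strips. In each copy, a row takes part in at most $1+\log_2n$ calls per column, and a call on $G$ costs $\tO(|G|)$. The total is $\tO(nD\delta^{-2})$. A query compares histories, using Lemma \ref{lem_cut}(a), and then merges two sorted lists of records.

\section{Proof of Lemma \ref{lem_est}}\label{app_est}

Let $\rho=\|z_{P_t}\|_p$. For the analysis, replace each answer $\hat M_\ell$, $\ell\ge0$, by the true maximum $M$ of its trial whenever $|\hat M_\ell-M|>2^{-\ell}M$. There are $\tO(\epsilon^{-2})$ trials. By Lemma \ref{lem_trial}, the probability that any answer is replaced is at most $1/10$.

After the replacement, $\hat M_\ell$ has the same law in $\bar\Delta_\ell$ as in $\bar\Delta_{\ell+1}$. The expectations telescope, and Lemma \ref{lem_scale} gives
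\[
|\E(\hat\rho)-\rho|=\frac{|\E(\hat M_{\ell_*}-M)|}{\Gamma(1-1/p)}\le2^{-\ell_*}\rho\le\epsilon'\rho .
\]
The two trials in one copy have the same $M$, so $|\hat M_\ell-\hat M_{\ell-1}|\le3\cdot2^{-\ell}M$. This also holds for $\ell=0$. Using $\Gamma(1-1/p)\ge1$,
\[
\mathrm{Var}(\hat\rho)\le\sum_{\ell=0}^{\ell_*}\frac{9\cdot4^{-\ell}\,\Gamma(1-2/p)\,\rho^2}{k_\ell}\le\frac{\epsilon'^2\rho^2}{10}.
\]
By Chebyshev's inequality, $|\hat\rho-\rho|\le2\epsilon'\rho$ with probability at least $9/10$. The same bound holds for the original estimator with probability at least $4/5$. Finally, $(1\pm\frac\epsilon{2p})^p$ lies in $[1-\epsilon,1+\epsilon]$.

\section{Proof of Lemma \ref{lem_low1}}\label{app_low1}

Define the Hellinger distance by $h^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$. We use three standard facts; see \cite{BJKS04}. The function $h$ is a metric. The total variation distance is at most $\sqrt2\,h$. If a uniform bit chooses between $Q$ and $Q'$, then a sample from the chosen law carries at least $h^2(Q,Q')$ bits of information about that bit.

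Put
\[
n'=\lfloor n/2\rfloor,\qquad H=\lceil B^{1/p}\rceil,\qquad q=\lceil3\epsilon H\rceil+5 .
\]
Then $q\le6\epsilon B^{1/p}+6$, and both $q$ and $H$ are at most $9D$. Draw independent uniform matrices $y\in\{0,\dots,q-1\}^{n'\times B}$ and $\zeta\in\{0,1\}^{n'\times B}$, and let $x=y+\zeta$.

The scan reads the first $B$ columns row by row, and then the other columns, which are zero, in order. This scan has width $B$. Let the first $n'$ rows of the first strip be $x$. Let $\Pi$ be the memory after they are read, and let $\omega$ be the random bits of the algorithm. The entries of $\zeta$ are independent given $(y,\omega)$, so
\begin{align}\label{eqn_info}
\mathcal{S}\ \ge\ \mathrm{I}(\Pi;\zeta\mid y,\omega)\ \ge\ \sum_{j=1}^{n'}\sum_{i=1}^B\mathrm{I}(\Pi;\zeta_{ji}\mid y,\omega).
\end{align}

Fix $(j,i)$, and let $y^-$ be $y$ without the entry $y_{ji}$. For $a\in\{0,\dots,q\}$, let $Q_a$ be the law of $(\Pi,y^-,\omega)$ when $x_{ji}$ is set to $a$ and everything else is drawn as before. Given $y_{ji}=a$, the bit $\zeta_{ji}$ is independent of $(y^-,\omega)$ and chooses between $Q_a$ and $Q_{a+1}$. By the Cauchy--Schwarz and triangle inequalities,
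\begin{align}\label{eqn_path}
\mathrm{I}(\Pi;\zeta_{ji}\mid y,\omega)\ge\frac1q\sum_{a=0}^{q-1}h^2(Q_a,Q_{a+1})\ge\frac{h^2(Q_0,Q_q)}{q^2}.
\end{align}

We now distinguish $Q_0$ from $Q_q$. Given $(\Pi,y^-,\omega)$, continue the scan with the rows of $y$, putting $-H$ in place of $y_{ji}$, and then with zeros. Ask for the distance between rows $j$ and $n'+j$. The true value is $(H+a)^p+V$, where $V$ is binomial with parameters $B-1$ and $1/2$. By Chebyshev's inequality, with probability at least $15/16$,
\[
\left|V-\frac{B-1}2\right|\le2\sqrt B\le2H^{p-1}.
\]
Let $d_0=H^p+(B-1)/2\le\frac32H^p$, and note that $(H+q)^p\ge H^p+2qH^{p-1}$. In each of the two cases, with probability at least $\frac23-\frac1{16}$, the answer $\hat d$ satisfies
\begin{align*}
a=0:\quad&\hat d\le(1+\epsilon)\big(d_0+2H^{p-1}\big)\le d_0+\big(\tfrac32\epsilon H+3\big)H^{p-1},\\
a=q:\quad&\hat d\ge(1-\epsilon)\big(d_0+(2q-2)H^{p-1}\big)\ge d_0+\big(\tfrac32\epsilon H+4\big)H^{p-1}.
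\end{align*}
So the total variation distance between $Q_0$ and $Q_q$ is at least $2(\frac23-\frac1{16})-1>\frac15$. Hence $h^2(Q_0,Q_q)\ge1/50$.

By (\ref{eqn_info}) and (\ref{eqn_path}), $\mathcal{S}\ge n'B/(50q^2)$. The lemma follows from $q\le12\max\{1,\epsilon B^{1/p}\}$.

\section{Proof of Lemma \ref{lem_low2}}\label{app_low2}

Let $n'=\lfloor n/2\rfloor$ and
\[
\kappa=\min\big\{n',\ \lfloor D/2\rfloor,\ \lfloor(12\epsilon)^{-p}\rfloor\big\}.
\]
If $\kappa=0$, the claimed bound is $\Omega(n)$, which Lemma \ref{lem_low1} provides. Otherwise $\epsilon\le1/12$, and $H=\lceil\kappa^{1/p}\rceil$ satisfies $H\le1/(6\epsilon)$.

Draw $\zeta\in\{0,1\}^{n'\times\kappa}$ uniformly. Form a matrix with the $n'$ rows $(\zeta_j,1-\zeta_j)\in\{0,1\}^{2\kappa}$ and the $\kappa$ rows $-He_1,\dots,-He_\kappa$, where $e_i$ is the $i$-th unit vector. Pad it with zeros and scan it by columns. The distance $d_{(p)}$ between $(\zeta_j,1-\zeta_j)$ and $-He_i$ is
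\[
d_0=H^p+\kappa\ \ \text{ if }\zeta_{ji}=0,\qquad
d_1=(H+1)^p+\kappa-1\ \ \text{ if }\zeta_{ji}=1 .
\]
We have $d_0\le2H^p$ and $d_1-d_0\ge H^{p-1}$. So $d_1/d_0\ge1+3\epsilon$, and hence $(1-\epsilon)d_1>(1+\epsilon)d_0$.

Thus each of the $n'\kappa$ independent bits $\zeta_{ji}$ can be recovered with probability at least $2/3$ from the final memory and the random bits. By Fano's inequality, applied to each bit and summed as in (\ref{eqn_info}), $\mathcal{S}\ge0.08\,n'\kappa$.

\end{document}
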